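\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ball}{{\rm B}}
\newcommand{\core}{\Gamma^{\infty}}

\title{\bf On the exact first-order condition for Lipschitz lower
semicontinuity of polyhedral variational systems, with application to
complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz lower semicontinuity of a solution mapping does not pass from
a linearized generalized equation to the nonlinear one. For polyhedral
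fields it is shown that it does pass if the linearized solution mapping
contains a lower semicontinuous submapping through the origin. This
condition is a finite recursion on tangent cones, and it requires
neither metric regularity nor a nonzero degree. For nondegenerate
Jacobians it is also necessary: if it fails, a polynomial deformation of
the base removes all nearby solutions. For Jacobians outside an
algebraic hypersurface it reduces to solvability of the linearization
for every right-hand side. For nonlinear complementarity problems with a
nondegenerate Jacobian, deciding the condition is PSPACE-complete.
\end{abstract}

\section*{0\quad Introduction}

An implicit function theorem draws conclusions about a nonlinear problem
from its linearization. For each desired conclusion, one would like to
know exactly what the linearization must satisfy. This paper addresses
that question for one of the most basic conclusions: the perturbed
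problem has a solution whose displacement is at most proportional to the
perturbation.

Consider the parameterized generalized equation
$$
 \hbox{find $x\in\R^n$ such that } f(p,x)\in F(x),
 \leqno(\mathcal{GE}_p)
$$
with {\it base} $f:P\times\R^n\to\R^m$ and {\it field}
$F:\R^n\rightrightarrows\R^m$, where $P$ is a metric space. Its solution
mapping $G$ is the associated {\it variational system}. The field is
assumed to be {\it polyhedral}: its graph is a finite union of convex
polyhedra \cite{Rob81}. This covers variational inequalities over
polyhedra, nonlinear complementarity problems, Karush--Kuhn--Tucker
systems of nonlinear programs, and disjunctive constraints. Fix
$\bar x\in G(\bar p)$ and let $M$ be the Jacobian of $f$ in $x$ at
$(\bar p,\bar x)$. The linearization is the problem $Mx+q\in DF(x)$,
where $DF$ is the graphical derivative of the field. Its solution
mapping is denoted by $S$.

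Strong regularity, the Aubin property and isolated calmness all pass
from $S$ to $G$; see \cite{Rob80,DR14}. The conclusion described above
is called {\it Lipschitz lower semicontinuity} \cite{KK02}, or
semiregularity when stated for the inverse mapping. It behaves
differently, since small Lipschitz perturbations can destroy it
\cite{CFK19}. Even for linear complementarity problems, solvability for
all right-hand sides need not survive a small change of the matrix
\cite{KW79}.

The starting point of this work is Uderzo's paper \cite{Ude14}, which
derives Lipschitz lower semicontinuity of $G$ from calmness of the base
in $p$ and positivity of a strict outer slope. When the parameter enters
additively, that slope condition yields metric regularity. For
variational inequalities over polyhedra, metric regularity in turn
forces local uniqueness \cite{DR96}. Other sufficient conditions use
uniform versions of the property \cite{Ude18}, directional coderivatives
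\cite{GO16}, a nonzero degree \cite{GP94}, or topological assumptions on
the fibres \cite{Rou26}. Under continuous perturbations, persistence of
solutions is a topological extension problem \cite{FK15}. Smooth
perturbations are more rigid, and solutions of degree zero can survive
them (Example \ref{ex:degree}). To the best of my knowledge, no
necessary and sufficient condition for this setting has appeared.

Call the linearization {\it hereditarily solvable} if there is a lower
semicontinuous multifunction $S_0\subseteq S$ with $0\in S_0(0)$. This
property lies between two familiar ones:
$$
\boxed{\begin{array}{c}S\hbox{ has the}\\ \hbox{Aubin property}\end{array}}
\ \Longrightarrow\
\boxed{\begin{array}{c}\hbox{hereditary}\\ \hbox{solvability}\end{array}}
\ \Longrightarrow\
\boxed{\begin{array}{c}S(q)\ne\varnothing\\ \hbox{for all }q\end{array}}
$$
The main results are the following.
\begin{enumerate}
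\item Hereditary solvability implies Lipschitz lower semicontinuity of
$G$ for every smooth base with Jacobian $M$ (Theorem \ref{thm:suff}). If
$M$ is nondegenerate, the converse holds (Theorem \ref{thm:char}). For
complementarity problems, nondegeneracy has its usual meaning: no
principal minor vanishes.
\item For $M$ outside an algebraic hypersurface, the second implication
above is an equivalence (Theorem \ref{thm:gen}). Thus the linearization
principle for Lipschitz lower semicontinuity holds for almost every
Jacobian.
\item It is PSPACE-complete to decide whether all smooth complementarity
problems with a given nondegenerate Jacobian have a Lipschitz lower
semicontinuous solution mapping (Theorem \ref{thm:pspace}). The
corresponding question for strong regularity is co-NP-complete
\cite{Cox94}.
\end{enumerate}
For degenerate Jacobians the condition is only sufficient
(Example \ref{ex:deg}).

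Three ideas come from elsewhere. The largest lower semicontinuous
submapping is obtained by iterating Brown's derived mapping
\cite{Bro89}. Lemma \ref{lem:trans} adapts Mather's argument on generic
projections \cite{Mat73}. The hardness proof uses evasiveness of Boolean
functions \cite{RV76}, whose link with topology goes back to
\cite{KSS84}. Loff and Milovanov \cite{LM25} proved that computing the
decision tree depth of a function given by a circuit is PSPACE-hard. The
extremal case of that problem is needed here, and it is proved in full.

The paper has four sections. Section \ref{sec:prel} introduces
hereditary solvability and its recursive form. Section \ref{sec:main}
proves the implicit multifunction theorem and its converse. Section
\ref{sec:gen} treats generic Jacobians. Section \ref{sec:ncp} applies
the results to complementarity problems.

Norms are Euclidean, and $\ball(x,r)$ is the closed ball with centre $x$
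and radius $r$. A point $z\in\R^n\times\R^m$ has components $(x,y)$. The
positive and negative parts of a vector $u$ are $u^+$ and $u^-$, so that
$u=u^+-u^-$. Lower semicontinuous is abbreviated to l.s.c.

\section{Variational analysis preliminaries}\label{sec:prel}

\subsection{Lower semicontinuity and the core of a linearization}

\begin{definition}
A multifunction $G:P\rightrightarrows\R^n$ is {\it l.s.c.\ at}
$(\bar p,\bar x)\in\gph G$ if $\dist(\bar x,G(p))\to0$ as $p\to\bar p$.
It is {\it Lipschitz l.s.c.}\ there if
$\dist(\bar x,G(p))\le l\,d(p,\bar p)$ for some $l>0$ and all $p$ near
$\bar p$. It is {\it l.s.c.}\ if it is l.s.c.\ at every point of its
graph.
\end{definition}

Fix $(\bar x,\bar y)\in\gph F$. Near this point $\gph F$ coincides with
$(\bar x,\bar y)+\Gamma$, where the tangent cone $\Gamma$ is a finite
union of convex polyhedral cones. For an $m\times n$ matrix $M$ put
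$$
 \pi z=\pi_M z=y-Mx,\qquad S(q)=\{x:\ (x,Mx+q)\in\Gamma\}.
$$
The linear isomorphism $z\mapsto(\pi z,x)$ carries $\Gamma$ onto
$\gph S$.

Say that $\pi$ is {\it open on $Z$ at $z\in Z$} if $\pi(Z\cap U)$ is a
neighbourhood of $\pi z$ in $\R^m$ for every neighbourhood $U$ of $z$.
The subsets of $\Gamma$ on which $\pi$ is open at every point correspond
to the l.s.c.\ submappings of $S$. Any union of such subsets has the
same property.

\begin{definition}
The {\it core} $\core$ is the largest subset of $\Gamma$ on which $\pi$
is open at every point. The linearization is {\it hereditarily solvable}
if $0\in\core$.
\end{definition}

Put $\Gamma^{(0)}=\Gamma$, and let $\Gamma^{(j+1)}$ be the set of points
at which $\pi$ is open on $\Gamma^{(j)}$. By induction,
$\core\subseteq\Gamma^{(j)}$ for all $j$.

\subsection{Tools of polyhedral geometry}

Choose finitely many linear functionals that include those defining the
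convex pieces of $\Gamma$. Their signs partition $\Gamma$ into finitely
many relatively open convex cones, called {\it cells}. For a cell
$\sigma$, let $L_\sigma$ be its span and $V_\sigma=\pi(L_\sigma)$. Write
$\tau\succeq\sigma$ if $\sigma$ lies in the closure of $\tau$, and
$\tau\succ\sigma$ if also $\tau\ne\sigma$. In the latter case
$L_\tau\supsetneq L_\sigma$.

For $\tau\succeq\sigma$, the cone $\tau+L_\sigma$ is described by the
signs that $\tau$ gives to the functionals vanishing on $\sigma$. It is
open in $L_\tau$. Set
$$
 \Gamma_\sigma=\bigcup_{\tau\succeq\sigma}(\tau+L_\sigma).
$$
The following facts will be used repeatedly.
\begin{itemize}
\item[(F1)] If $z\in\sigma$ and $w$ is small, then $z+w\in\tau$ if and
only if $\tau\succeq\sigma$ and $w\in\tau+L_\sigma$. Hence
$\Gamma_\sigma$ is the tangent cone to $\Gamma$ at $z$. It is closed and
invariant under translations by $L_\sigma$. If $0\in\sigma$, it equals
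$\Gamma$.
\item[(F2)] If $w\in\tau+L_\sigma$, then $\Gamma_\sigma$ coincides with
$w+\Gamma_\tau$ near $w$.
\item[(F3)] There is $\kappa>0$ such that every nonzero
$q\in\pi(\tau+L_\sigma)$ has a preimage in $\tau+L_\sigma$ of norm at
most $\kappa\|q\|$.
\end{itemize}
The first two follow by comparing signs. For (F3), Hoffman's bound gives
such a preimage in the closure of $\tau+L_\sigma$. One then moves it
slightly towards any preimage in $\tau+L_\sigma$.

\begin{lemma}\label{lem:open}
Let $Z$ be a union of cells and $z\in\sigma\subseteq Z$. Then $\pi$ is
open on $Z$ at $z$ if and only if the cones $\pi(\tau+L_\sigma)$, with
$\tau\succeq\sigma$ and $\tau\subseteq Z$, cover $\R^m$.
\end{lemma}

\begin{proof}
If $\pi$ is open, (F1) shows that these cones cover a neighbourhood of
$0$, and hence $\R^m$. The converse follows from (F1) and (F3).
\end{proof}

\begin{proposition}\label{pro:rec}
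The core is a union of cells, and $\core=\Gamma^{(m)}$. A cell $\sigma$
lies in the core if and only if
$$
 \forall q\notin V_\sigma\quad\exists\,\tau\succ\sigma:\qquad
 q\in\pi(\tau+L_\sigma)\ \hbox{ and }\ \tau\subseteq\core.
 \leqno({\rm R})
$$
\end{proposition}

\begin{proof}
By Lemma \ref{lem:open}, each $\Gamma^{(j)}$ is a union of cells. These
sets decrease, so they stabilize at a set on which $\pi$ is open. That
set is $\core$.

The same lemma shows that (R) holds for cells of the core. Conversely,
if (R) holds, then $\pi$ is open on $\core\cup\sigma$, so
$\sigma\subseteq\core$.

Finally, we show by induction on $j$ that $\sigma\subseteq\Gamma^{(j)}$
and $\operatorname{codim}V_\sigma\le j$ imply $\sigma\subseteq\core$.
For $j=0$, condition (R) is void. For $j>0$, each $q\notin V_\sigma$
lies in $\pi(\tau+L_\sigma)$ for some $\tau\succeq\sigma$ contained in
$\Gamma^{(j-1)}$. Then $V_\tau\supsetneq V_\sigma$, so
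$\tau\subseteq\core$ by induction, and (R) holds.
\end{proof}

Condition (R) describes a game of at most $m$ rounds. One player chooses
a right-hand side $q$. The other must choose a solution, and play
continues with the tangent problem at that solution.

\begin{definition}
The matrix $M$ is {\it nondegenerate} if, for every cell $\sigma$, the
map $\pi:L_\sigma\to\R^m$ is injective or surjective.
\end{definition}

\begin{remark}\label{rem:nondeg}
(i) The kernel of $\pi_M$ is the graph of $M$, and these graphs form an
open dense set of $n$-dimensional subspaces. The degenerate matrices
therefore form a proper algebraic set.

(ii) If $\gph F$ has dimension at most $m$, as for variational
inequalities, then nondegeneracy means that every $S(q)$ is finite.

(iii) By (R), every cell with $V_\sigma=\R^m$ lies in the core. Hence,
if $M$ is nondegenerate, $\pi$ is injective on $L_\sigma$ for every cell
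outside the core.
\end{remark}

\section{Lipschitz lower semicontinuity of polyhedral variational
systems}\label{sec:main}

The first result holds for every matrix $M$.

\begin{theorem}\label{thm:suff}
Suppose that the linearization is hereditarily solvable. Then there are
$\epsilon,\ell>0$, depending only on $\Gamma$ and $M$, with the
following property. Let $f(\bar p,\bar x)=\bar y$, and suppose that for
some $\delta,l_f>0$ and all $p\in\ball(\bar p,\delta)$:

(i) $\|f(p,\bar x)-\bar y\|\le l_f\,d(p,\bar p)$;

(ii) $x\mapsto f(p,x)-Mx$ is $\epsilon$-Lipschitz on
$\ball(\bar x,\delta)$.

\noindent Then
$$
 \dist(\bar x,G(p))\le\ell\,\|f(p,\bar x)-\bar y\|
$$
for all $p$ near $\bar p$. In particular, $G$ is Lipschitz l.s.c.\ at
$(\bar p,\bar x)$.
\end{theorem}

\begin{proof}
We prove the following claim for all cells $\sigma\subseteq\core$, by
downward induction on their dimension. There are
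$\epsilon_\sigma,\ell_\sigma>0$ such that, for every
$\epsilon_\sigma$-Lipschitz map $g:\R^n\to\R^m$, some $z=(x,y)$
satisfies
\begin{equation}\label{eq:claim}
 z\in\Gamma_\sigma,\qquad \pi z=g(x),\qquad
 \|z\|\le\ell_\sigma\|g(0)\|.
\end{equation}

{\it Step 1: the case $g(0)\in V_\sigma^\perp$.} If $g(0)=0$, take
$z=0$. Otherwise replace $g$ by $g(\lambda\,\cdot)/\lambda$, with
$\lambda=\|g(0)\|$, so that $\|g(0)\|=1$.

Let $q$ be a unit vector in $V_\sigma^\perp$. By (R), there are a cell
$\tau\succ\sigma$ in the core and $w=(u,v)\in\tau+L_\sigma$ with
$\pi w=q$. By (F2), there is $\rho\in(0,1]$ such that
$w+(\Gamma_\tau\cap\ball(0,\rho))\subseteq\Gamma_\sigma$. Choose
$\delta_q\in(0,\epsilon_\tau]$ with
$$
 \ell_\tau\,\delta_q\,(1+\|u\|)\le\rho .
$$
Suppose that $g$ is $\delta_q$-Lipschitz and $\|g(0)-q\|<\delta_q$. The
claim for $\tau$, applied to $g(u+\cdot)-q$, gives
$\tilde z\in\Gamma_\tau$ with $\|\tilde z\|\le\rho$ and
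$\pi\tilde z=g(u+\tilde x)-q$. Then $z=w+\tilde z$ lies in
$\Gamma_\sigma$, solves $\pi z=g(x)$, and has norm at most $\|w\|+1$.

Finitely many of the open balls with centre $q$ and radius $\delta_q$
cover the unit sphere of $V_\sigma^\perp$. This gives constants
$\epsilon',\ell'$ for which the claim holds whenever
$g(0)\in V_\sigma^\perp$.

{\it Step 2: the general case.} Let $R:V_\sigma\to L_\sigma$ be a linear
right inverse of $\pi$, with first component $R_x$. Let $\Pi$ be the
orthogonal projection onto $V_\sigma$. Choose
$\epsilon_\sigma\le\epsilon'$ with $\epsilon_\sigma\|R\|\le1/2$. The map
$a\mapsto\Pi g(R_xa)$ is a contraction of $V_\sigma$, and its fixed
point $a$ satisfies $\|a\|\le2\|g(0)\|$. For
$\hat g=g(R_xa+\cdot)-a$ we have
$$
 \hat g(0)=(I-\Pi)g(R_xa)\in V_\sigma^\perp,\qquad
 \|\hat g(0)\|\le2\|g(0)\|.
$$
Step 1 gives a solution $\hat z$ for $\hat g$. Since $\Gamma_\sigma$ is
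invariant under $L_\sigma$, the point $z=Ra+\hat z$ satisfies
(\ref{eq:claim}) with $\ell_\sigma=2\|R\|+2\ell'$. This proves the
claim.

Let $\epsilon,\ell$ be the constants of the cell containing $0$. Apply
the claim to
$$
 g(x)=f(p,\bar x+x')-\bar y-Mx',
$$
where $x'$ is the projection of $x$ onto $\ball(0,\delta)$. By (i), for
$p$ near $\bar p$ the resulting $z$ is so small that $x'=x$ and
$(\bar x,\bar y)+z\in\gph F$. The equation $\pi z=g(x)$ then reads
$\bar y+y=f(p,\bar x+x)$. Hence $\bar x+x\in G(p)$.
\end{proof}

For the converse, a winning strategy of the player who chooses the
right-hand sides is turned into a single polynomial. Its successive
moves act on successively smaller scales.

\begin{lemma}\label{lem:poly}
Let $M$ be nondegenerate, and let $\sigma$ be a cell outside the core.

(i) There is $C>0$ such that $\|z\|\le C\|\pi z\|$ for all
$z\in\Gamma_\sigma$.

(ii) For every integer $d\ge1$ there is a polynomial map
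$g:\R\times\R^n\to\R^m$ such that $g(0,\cdot)=0$, all monomials of
$g(t,x)-g(t,0)$ have degree at least $d$ in $x$, and
$$
 \mu(t):=\min\{\|\pi z-g(t,x)\|:\ z\in\Gamma_\sigma,\ \|x\|\le1\}>0
$$
for all small $t>0$.
\end{lemma}

\begin{proof}
(i) Suppose that $\pi z=0$ for a nonzero $z\in\tau+L_\sigma$. Then $\pi$
is not injective on $L_\tau$, so it is surjective there. Thus $\tau$
lies in the core, and $\tau\ne\sigma$. Moreover, $\pi(\tau+L_\sigma)$ is
an open cone containing $0$, so it equals $\R^m$. By (R), $\sigma$ lies
in the core, a contradiction. Hence $\pi$ has no nontrivial zero on the
closed cone $\Gamma_\sigma$, and (i) follows by compactness.

(ii) The minimum is attained, because $\|\pi z\|\to\infty$ as
$\|y\|\to\infty$ with $\|x\|\le1$. We use downward induction on
$\dim\sigma$.

Since (R) fails, there is $q\notin V_\sigma$ whose preimages in
$\Gamma_\sigma$ all belong to cones $\tau+L_\sigma$ with
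$\tau\succ\sigma$ outside the core. By Remark \ref{rem:nondeg}(iii),
there are finitely many such preimages, possibly none. Denote them by
$$
 w_i=(u_i,v_i)\in\tau_i+L_\sigma,\qquad i=1,\dots,r.
$$
The points $u_i$ are distinct. Let $g_i$ and $\mu_i$ be given by the
induction hypothesis for $\tau_i$. Each $\mu_i$ is semialgebraic and
positive for small positive arguments. Hence there is $N\ge d$ such that
$\mu_i(s)\ge s^N$ for all $i$ and all small $s>0$.

By Hermite interpolation, choose polynomials $\chi_j$ on $\R^n$ with
$$
 \chi_j(\xi)=\delta_{ij}+O(\|\xi-u_i\|^N)\quad\hbox{as }\xi\to u_i .
$$
If $0$ is not among the $u_i$, require also $\chi_j(\xi)=O(\|\xi\|^N)$
at $0$. Define
$$
 g(t,x)=t\Big[q+\sum_{j=1}^r\chi_j(x/t)\,g_j(t^D,\,x/t-u_j)\Big].
$$
Each $g_j(s,\cdot)$ is divisible by $s$. Hence, for a sufficiently large
integer $D\ge1$, the bracket is a polynomial in $(t,x)$, and
$g(0,\cdot)=0$. The condition on monomials follows from the same
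condition for the $g_j$ and from the choice of the $\chi_j$ at $0$.

Suppose that along a sequence $t\downarrow0$ there are
$z\in\Gamma_\sigma$ with $\|x\|\le1$ and $\pi z=g(t,x)$. Then
$\pi z=O(t)$, so $z/t$ is bounded by (i). With $s=t^D$ and $\xi=x/t$,
$$
 \pi(z/t)=q+\sum_j\chi_j(\xi)\,g_j(s,\xi-u_j)=q+O(s).
$$
Along a subsequence, $z/t$ therefore converges to some $w_i$. By (F2),
$e=z/t-w_i$ eventually lies in $\Gamma_{\tau_i}$. Since $\pi e=O(s)$,
part (i) for $\tau_i$ gives $e=O(s)$. The first component of $e$ is
$\xi-u_i$, so
$$
 \pi e-g_i(s,\xi-u_i)
 =\sum_j(\chi_j(\xi)-\delta_{ij})\,g_j(s,\xi-u_j)=O(s^{N+1}).
$$
This contradicts $\mu_i(s)\ge s^N$.
\end{proof}

\begin{theorem}\label{thm:char}
If $M$ is nondegenerate, the following assertions are equivalent.

(a) The linearization is hereditarily solvable.

(b) There is $\epsilon>0$ such that $G$ is Lipschitz l.s.c.\ at
$(\bar p,\bar x)$ for every base satisfying the hypotheses of Theorem
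\ref{thm:suff}.

(c) For every polynomial base $f:\R\times\R^n\to\R^m$ with
$f(0,x)=\bar y+M(x-\bar x)$, the mapping $G$ is l.s.c.\ at $(0,\bar x)$.

(d) For every $C^\infty$ map $f_0$ with $f_0(\bar x)=\bar y$ and
$Df_0(\bar x)=M$, the solution mapping of $f_0(x)+p\in F(x)$ is l.s.c.\
at $(0,\bar x)$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:suff} gives (a)$\Rightarrow$(b), and (b) implies both
(c) and (d). Suppose that (a) fails, and apply Lemma \ref{lem:poly} to
the cell containing $0$. For the base
$$
 f(t,x)=\bar y+M(x-\bar x)+g(t,x-\bar x),
$$
the set $G(t)$ misses a fixed neighbourhood of $\bar x$ for all small
$t>0$. Thus (c) fails.

To disprove (d), fix a compactly supported $C^\infty$ function $\theta$
equal to $1$ on $\ball(0,1)$. Given $\nu\ge1$, take $g$ from the lemma
with $d=\nu+1$, and consider
$$
 \theta(x)\,\big(1-\theta(x/r)\big)\,\big(g(t,x)-g(t,0)\big).
$$
As $r\downarrow0$, this converges in $C^\nu$ to
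$\theta\,(g(t,\cdot)-g(t,0))$. The latter tends to $0$ in $C^\nu$ as
$t\downarrow0$. Choosing first $t$ and then $r$, we obtain
$p_\nu=g(t,0)$, numbers $r_\nu,m_\nu>0$, and a smooth map $\psi_\nu$
vanishing on $\ball(0,r_\nu)$, such that
\begin{equation}\label{eq:margin}
 \|\pi z-p_\nu-\psi_\nu(x)\|\ge m_\nu
 \qquad(z\in\Gamma,\ \|x\|\le1).
\end{equation}
Both $\|p_\nu\|$ and $\|\psi_\nu\|_{C^\nu}$ can be made arbitrarily
small. With $C$ as in Lemma \ref{lem:poly}(i), choose them successively
so that
\begin{align*}
 \|\psi_\nu\|_{C^\nu}&\le2^{-\nu-1}\min\{1,1/C,m_1,\dots,m_{\nu-1}\},\\
 2C\|p_\nu\|&\le\min\{1/\nu,r_1,\dots,r_{\nu-1}\}.
\end{align*}
Then $\psi=\sum_\nu\psi_\nu$ is $C^\infty$, vanishes to infinite order
at $0$, and has Lipschitz constant at most $1/(2C)$.

Suppose that $z\in\Gamma$ and $\pi z=p_\nu+\psi(x)$. Then
$\|z\|\le C\|p_\nu\|+\|z\|/2$, so $\|x\|\le2C\|p_\nu\|\le1$ and
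$\psi_j(x)=0$ for $j<\nu$. The terms with $j>\nu$ have total norm less
than $m_\nu$, which contradicts (\ref{eq:margin}). Since $p_\nu\to0$,
assertion (d) fails for $f_0(x)=\bar y+M(x-\bar x)+\psi(x-\bar x)$.
\end{proof}

Assertions (c) and (d) contain no rate. For a nondegenerate Jacobian,
local solvability of all the nonlinear problems therefore already forces
the Lipschitz estimate for each of them.

\begin{example}\label{ex:deg}
Nondegeneracy cannot be omitted in (b)$\Rightarrow$(a). Consider
$0\le x\perp f(p,x)\ge0$ in $\R^2$ at $\bar x=\bar y=0$, with all
entries of $M$ equal to $1$. The set $S(-1,-1)$ is a segment. For
$\delta>0$,
$$
 S(-1-\delta,-1)=\{(1+\delta,0)\},\qquad
 S(-1,-1-\delta)=\{(0,1+\delta)\}.
$$
The core thus has no point over the open ray through $(-1,-1)$, and (a)
fails. On the other hand, $\langle x,Mx\rangle\ge\|x\|^2$ on $\R^2_+$.
For $\epsilon<1$, the variational inequality on
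$\R^2_+\cap\ball(0,\delta)$ has a solution, and that solution satisfies
$(1-\epsilon)\|x\|\le\|f(p,0)\|$. For $p$ near $\bar p$ it solves the
complementarity problem, so (b) holds.
\end{example}

\section{The linearization principle for generic Jacobians}
\label{sec:gen}

If the linearization is solvable for all $q$, hereditary solvability can
fail only through a coincidence between distinct branches of $S$. The
next lemma excludes such coincidences for almost every $M$.

\begin{lemma}\label{lem:trans}
There is a nonzero polynomial $\Delta$ on the $m\times n$ matrices such
that every $M$ with $\Delta(M)\ne0$ is nondegenerate and has the
following property. If $z_i\in\tau_i$, $i=1,\dots,r$, are distinct
points with the same image under $\pi_M$, then
\begin{equation}\label{eq:relation}
 \eta_i\in V_{\tau_i}^\perp,\quad\sum_i\eta_i=0
 \qquad\Longrightarrow\qquad\eta_1=\dots=\eta_r=0 .
\end{equation}
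\end{lemma}

\begin{proof}
By Remark \ref{rem:nondeg}(i), we may restrict attention to
nondegenerate $M$. Points with $V_{\tau_i}=\R^m$ can be discarded. The
remaining points lie in distinct cells, so only finitely many tuples
$(\tau_1,\dots,\tau_r)$ matter. For each tuple, the matrices violating
the property form a semialgebraic set. It suffices to show that this set
has empty interior, since it then lies in an algebraic hypersurface.

Suppose it has interior. By semialgebraic choice and cell decomposition
\cite[Chapters 6 and 7]{vdD98}, on some open set of matrices the
offending points can be chosen as $C^1$ functions $z_i(M)\in\tau_i$.
Write $q(M)=\pi_Mz_i(M)$. Fix $M$ in this open set and differentiate in
a direction $A$:
$$
 \pi_M\dot z_i-Ax_i=\dot q,\qquad \dot z_i\in L_{\tau_i}.
$$
Call $(\eta_i)$ a {\it relation} if it satisfies the left side of
(\ref{eq:relation}). Pairing the last equations with a relation and
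summing gives $\sum_i\langle\eta_i,Ax_i\rangle=0$ for every $A$. Hence
$\sum_i\lambda(x_i)\eta_i=0$ for every linear functional $\lambda$. In
other words, $(\lambda(x_i)\eta_i)$ is again a relation.

By iteration, $(\chi(x_i)\eta_i)$ is a relation for every polynomial
$\chi$. The $x_i$ are distinct, because the $z_i$ are distinct and have
the same image. Choosing $\chi$ equal to $1$ at one $x_i$ and to $0$ at
the others gives $\eta_i=0$. So every relation is trivial, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:gen}
Let $\Delta(M)\ne0$. Then the linearization is hereditarily solvable if
and only if $S(q)\ne\varnothing$ for every $q\in\R^m$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{lem:open}. For sufficiency, let $Z$ be
the union of the cells $\sigma$ with $\pi(\Gamma_\sigma)=\R^m$. By
assumption $0\in Z$, so it suffices to show that $\pi$ is open on $Z$.

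Otherwise, Lemma \ref{lem:open} gives $\sigma\subseteq Z$ and
$q\in\R^m$ whose preimages in $\Gamma_\sigma$ all belong to cones
$\tau+L_\sigma$ with $\tau\not\subseteq Z$. For such cells $\pi$ is not
surjective on $L_\tau$, so it is injective there. The preimages thus
form a finite nonempty set of points $w_i\in\tau_i+L_\sigma$,
$i=1,\dots,r$.

For $z\in\sigma$ and small $\lambda>0$, the points
$z+\lambda w_i\in\tau_i$ are distinct and have the same image. By
(\ref{eq:relation}), the natural map
$$
 \R^m\longrightarrow\prod_i\R^m/V_{\tau_i}
$$
has an injective adjoint, so it is onto. Each $\pi(\Gamma_{\tau_i})$ is
a proper subset of $\R^m$ that is invariant under $V_{\tau_i}$. Hence
one vector $b$ lies outside all the cones $\pi(\Gamma_{\tau_i})$.

Since $\sigma\subseteq Z$, (F3) gives bounded preimages
$w(s)\in\Gamma_\sigma$ of $q+sb$ as $s\downarrow0$. A subsequence
converges to some $w_i$. By (F2), eventually
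$w(s)-w_i\in\Gamma_{\tau_i}$. Thus $sb\in\pi(\Gamma_{\tau_i})$, a
contradiction.
\end{proof}

\begin{corollary}\label{cor:lin}
Let $P$ be a Euclidean space, and let $f$ be strictly differentiable at
$(\bar p,\bar x)$ with $f(\bar p,\bar x)=\bar y$. Suppose that
$D_pf(\bar p,\bar x)$ is onto and that $M=D_xf(\bar p,\bar x)$ satisfies
$\Delta(M)\ne0$. Then $G$ is Lipschitz l.s.c.\ at $(\bar p,\bar x)$ if
and only if $S(q)\ne\varnothing$ for every $q$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems \ref{thm:gen} and \ref{thm:suff}. For
necessity, write $q=D_pf(\bar p,\bar x)e$ and choose
$x_t\in G(\bar p+te)$ with $x_t-\bar x=O(t)$. Every cluster point of
$(x_t-\bar x)/t$ as $t\downarrow0$ lies in $S(q)$.
\end{proof}

\begin{remark}
Consider minimizing a locally Lipschitz function $\varphi(p,x)$ subject
to $h(p,x)\in K$, where $h$ is $C^1$ and $K$ is a finite union of convex
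polyhedra. Let $\bar x$ be a global minimizer at $\bar p$. By
\cite[Proposition 1.2]{Ude14}, the value function is calm from above at
$\bar p$ if the feasible set mapping is Lipschitz l.s.c.\ at
$(\bar p,\bar x)$. Theorem \ref{thm:suff} ensures this under hereditary
solvability. For almost every $M=D_xh(\bar p,\bar x)$, it therefore
suffices that
$$
 \operatorname{range}M+T_K(h(\bar p,\bar x))=\R^m,
$$
although the tangent cone $T_K$ need not be convex.
\end{remark}

\section{Applications to complementarity problems}\label{sec:ncp}

Consider the nonlinear complementarity problem
$$
 0\le x\ \perp\ f_0(x)+p\ge0,\qquad f_0(0)=0,\quad Df_0(0)=M.
 \leqno(\mathcal{CP}_p)
$$
Here $\Gamma=\{(u^+,u^-):u\in\R^n\}$, and the cells are the sign
patterns of $u$. The matrix $M$ is nondegenerate exactly when all its
principal minors are nonzero. The mapping $S$ has nonempty values
exactly when $M$ is a {\it Q-matrix} \cite{CPS92}.

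By Corollary \ref{cor:lin}, for almost every $M$ and every $C^1$ map
$f_0$ as above, the solution mapping is Lipschitz l.s.c.\ at $(0,0)$ if
and only if $M$ is a Q-matrix. For general nondegenerate matrices the
question is much harder.

\begin{theorem}\label{thm:pspace}
The following problem is PSPACE-complete. Given a rational matrix $M$
with nonzero principal minors, decide whether the solution mapping of
$(\mathcal{CP}_p)$ is Lipschitz l.s.c.\ at $(0,0)$ for every $C^\infty$
map $f_0$ with $f_0(0)=0$ and $Df_0(0)=M$. The problem remains
PSPACE-hard when $M$ is known to be a Q-matrix.
\end{theorem}

The proof is given after two auxiliary results.

\subsection{The complementarity problem of a Boolean circuit}

A Boolean function of one variable is {\it evasive} if it is
nonconstant. A function of $k\ge2$ variables is evasive if each variable
can be given a value that leaves an evasive function of the other $k-1$.
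Equivalently, no decision tree computes it with fewer than $k$ queries
in the worst case. Evasive functions are nonconstant.

Let $T:\{\pm1\}^k\to\{\pm1\}$, with $+1$ meaning true, be computed by a
circuit of $\gamma$ NAND gates. For
$u=(\xi,\zeta)\in\R^k\times\R^\gamma$ define {\it signals}
$$
 v_i=\xi_i\quad(i\le k),\qquad
 v_{k+j}=-v_{\alpha(j)}+\zeta_j^+\quad(j\le\gamma),
$$
where $\alpha(j),\beta(j)<k+j$ are the inputs of gate $j$, and the last
gate is the output. With $n=k+\gamma$, define $\Phi:\R^n\to\R^n$ by
$$
 \Phi(u)=\Big(\big(|\xi_i|-|\xi_k|\big)_{i<k},\ \ v_{k+\gamma},\ \
 \big(\zeta_j-v_{\alpha(j)}+v_{\beta(j)}\big)_{j\le\gamma}\Big).
$$

The linear map that represents $\Phi$ on any orthant is nonsingular.
Indeed, on its kernel the last $\gamma$ equations make each gate signal
the negative of one of its inputs. The output is then $\pm\xi_i$ for
some $i$, so $\xi_i=0$. The first $k-1$ equations give $\xi=0$, and then
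$\zeta=0$.

Write $\Phi(u)=Au^++Bu^-$. The matrix $B$ is invertible. With
$M_T=-B^{-1}A$ we have
$$
 \Phi(u)=B\,\pi_{M_T}(u^+,u^-).
$$
Thus $M_T$ is rational and nondegenerate, and it is computable from the
circuit in polynomial time. From now on we identify $\Gamma$ with $\R^n$
and $\pi$ with $\Phi$.

\begin{proposition}\label{pro:circuit}
(i) If $T$ depends on all its variables, then $M_T$ is a Q-matrix.

(ii) The linearization with matrix $M_T$ is hereditarily solvable if and
only if $T$ is evasive.
\end{proposition}

\begin{proof}
We first describe the tangent problems. Let $\sigma\in\{-1,0,1\}^n$ be a
cell. The restriction of $\pi$ to $\Gamma_\sigma$ corresponds to the map
$\Phi_\sigma:\R^n\to\R^n$ obtained as follows: wherever $\sigma_i\ne0$,
replace $|u_i|$ and $u_i^+$ by their linear expressions for the sign
$\sigma_i$. A point $u$ belongs to $\tau+L_\sigma$ when
$\tau_i=\operatorname{sign}u_i$ for all $i$ with $\sigma_i=0$. We call
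$\tau$ the cell of $u$. The directional derivative of $\Phi_\sigma$ at
$u$ is $\Phi_\tau$.

Consider the equation $\Phi_\sigma(\xi,\zeta)=(c,e,w)$. Its last
$\gamma$ components determine $\zeta$ successively from $(\xi,w)$.
Denote the resulting output signal by $h_\sigma(\xi,w)$. This function
is continuous, positively homogeneous and piecewise linear. Each of its
pieces has the form $\pm\xi_i$ plus a linear function of $w$.

Put $I=\{i\le k:\sigma_i=0\}$ and $c_k=0$. Let $\Omega_\sigma$ be the
subcube of those $\omega\in\{\pm1\}^k$ that agree with $\sigma$ outside
$I$. The solutions $\xi$ of the first $k-1$ equations form the
{\it legs}
$$
 \xi_i=\omega_i(r+c_i),\qquad r\ge r_0:=\max_{i\in I}(-c_i),\qquad
 \omega\in\Omega_\sigma .
$$
If $I=\varnothing$, there is one leg, and $r$ ranges over $\R$.
Otherwise put $J=\{i\in I:r_0+c_i=0\}$, which is nonempty. Legs whose
labels agree outside $J$ share their initial point, called their
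{\it vertex}.

Along a leg, $h_\sigma(\cdot,w)-e$ is a piecewise affine function of $r$
with slopes $\pm1$. It equals $r\,h_\sigma(\omega,0)+O(1)$ as
$r\to+\infty$. Its zeros correspond to the solutions of the full
equation.

For $\sigma=0$ and $w=0$, each gate returns
$-\min\{v_{\alpha(j)},v_{\beta(j)}\}$. Hence $h=h_0(\cdot,0)$ is nonzero
on the open orthant with sign vector $\omega$, and has the sign
$T(\omega)$ there. In particular $h(\omega)=T(\omega)$.

(i) Take $\sigma=0$, any right-hand side, and $j\in J$. There are two
labels that differ only at $j$ and have different values of $T$. Their
legs share a vertex, and $h_0(\cdot,w)-e$ has opposite signs at their
far ends. It therefore has a zero.

(ii) {\it Suppose that $T$ is evasive.} Define two kinds of cells:
\begin{itemize}
\item $\sigma$ is {\it crossing} if $I=\varnothing$ and
$h_\sigma(-\omega,0)=-h_\sigma(\omega,0)$ for the single
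$\omega\in\Omega_\sigma$;
\item $\sigma$ is {\it live} if $I\ne\varnothing$, the restriction of
$T$ to $\Omega_\sigma$ is evasive, and $h_\sigma(\omega,0)=T(\omega)$
for all $\omega\in\Omega_\sigma$.
\end{itemize}
The cell $0$ is live. By Lemma \ref{lem:open}, it suffices to show that
for each cell of either kind and each $(c,e,w)$, there is a solution
whose cell is again of one of the two kinds.

If $h_\sigma(\cdot,w)-e$ changes sign at an interior point of a leg, the
cell $\tau$ of that solution is crossing. Indeed,
$h_\tau(\pm\omega,0)$ are the directional derivatives along the leg.
Since there are only finitely many zeros, such a point exists on every
leg on which both signs occur. If $\sigma$ is crossing, its leg has
opposite signs at the two ends, which settles this case.

Let $\sigma$ be live. By evasiveness, the variables in $I\setminus J$
can be fixed one after another so that the resulting function of the
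variables in $J$ is evasive. Consider the legs with these labels, which
share a vertex. On leg $\omega$, the function $h_\sigma(\cdot,w)-e$
eventually has the sign $T(\omega)$. If it also takes the opposite sign
on one of these legs, we obtain a crossing cell.

Otherwise $T(\omega)(h_\sigma(\cdot,w)-e)\ge0$ on each of these legs.
Both values of $T$ occur among them, so the function vanishes at the
vertex. Its initial slope on leg $\omega$ is $\pm1$, and must then equal
$T(\omega)$. Thus the vertex is a solution whose cell is live.

{\it Suppose that $0\in\core$.} We claim that if $(\xi,\zeta)\in\core$
and $\Phi(\xi,\zeta)=(c,0,0)$, then $T$ is evasive on the subcube
obtained by fixing the signs of the nonzero $\xi_i$. The case
$(\xi,\zeta)=0$ is the assertion to be proved.

Since $h(\xi)=0$, the set $I=\{i:\xi_i=0\}$ is nonempty. We use
induction on $|I|$. By openness of $\Phi$ on the core, $h$ takes both
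signs arbitrarily near $\xi$. Hence $T$ is nonconstant on the subcube,
which settles $|I|=1$.

Let $|I|\ge2$ and $j\in I$. For small $\delta>0$, openness gives a
nearby point $(\xi',\zeta')\in\core$ with
$\Phi(\xi',\zeta')=(c',0,0)$, where $c'$ is chosen so that
$$
 |\xi'_i|=|\xi_i|+\delta'\quad(i\ne j),\qquad
 |\xi'_j|=\delta+\delta'
$$
for some $\delta'\in\R$. Any index in $I\setminus\{j\}$ shows that
$\delta'\ge0$. Since $h(\xi')=0$, some coordinate of $\xi'$ vanishes, so
$\delta'=0$. The zero coordinates of $\xi'$ are therefore exactly those
in $I\setminus\{j\}$, and the signs outside $I$ are unchanged. By
induction, giving variable $j$ the value $\operatorname{sign}\xi'_j$
leaves an evasive function. As $j\in I$ was arbitrary, the claim
follows.
\end{proof}

\begin{example}\label{ex:degree}
The preimages of $(0,1,0)$ under $\Phi$ have $\xi=\omega$ with
$T(\omega)=1$. Eliminating $\zeta$ shows that all pieces of $\Phi$ near
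such a point have determinant $\omega_1\cdots\omega_k$. Hence
$$
 \deg\Phi=\sum_{T(\omega)=1}\omega_1\cdots\omega_k .
$$
In this family the degree condition is thus the parity test for
evasiveness of \cite{RV76}.

The function ``$\omega_1=\omega_2=\omega_3$'' is evasive and has degree
$0$. Its matrix is not a P-matrix, so metric regularity fails by
\cite{DR96}. Nevertheless, every smooth problem $(\mathcal{CP}_p)$ with
this Jacobian has a solution mapping that is Lipschitz l.s.c.\ at
$(0,0)$.

The function ``$\omega_1\ge\omega_2\ge\omega_3$'' depends on all its
variables. It is not evasive, as one sees by querying $\omega_2$ first.
Its matrix is a nondegenerate Q-matrix for which some smooth problem
loses all its nearby solutions. So neither implication in the scheme of
the Introduction can be reversed.
\end{example}

\subsection{The complexity of the exact condition}

\begin{lemma}\label{lem:evasive}
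Deciding whether a circuit computes an evasive function is PSPACE-hard,
even for functions that depend on all their variables.
\end{lemma}

\begin{proof}
In this proof truth values are $0$ and $1$. Evasiveness can be phrased
as a game. Questioner selects variables one at a time, and Responder
assigns their values. Responder wins if, when one variable remains, the
function still depends on it. The function is evasive exactly when
Responder has a winning strategy.

We reduce from the truth of a quantified Boolean formula
$Q_1X_1\cdots Q_dX_d\,\phi(X)$, which is PSPACE-complete \cite{SM73}.
Introduce variables $a_i,b_i$ for $i\le d$, and $t_1,t_2,t_3$. Put
$c_i=a_i\vee b_i$. Set $X_i=a_i$ for universal $i$ and $X_i=c_i$ for
existential $i$. Call an existential index $j$ {\it faulty} if
$$
 c_j=1\quad\hbox{and}\quad a_j\ne c_1\oplus\dots\oplus c_{j-1}.
$$
Let $W(a,b)=1$ if either some existential index is faulty, or
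$\phi(X)=1$ and $c_i=1$ for all universal $i$. Otherwise let $W(a,b)=0$.
Define
$$
 H=[t_1=t_2=t_3]\vee(t_1\wedge\neg t_3\wedge\neg W),\qquad
 T=c_1\oplus\dots\oplus c_d\oplus H .
$$
A circuit for $T$ can be built in polynomial time. The function depends
on each $a_i$ and $b_i$ when $t=000$. It depends on $t_2$ and $t_3$ at
$t=000$, and on $t_1$ at $t=111$.

{\it Suppose that the formula is true.} Responder answers $0$ for every
$t_l$. Say that pair $i$ is {\it opened} when the first of $a_i,b_i$ is
selected. Responder answers $0$ to it. At the same moment he decides the
value $c_i$ that he will give to the other variable. This determines
both $a_i$ and $b_i$.

For universal $i$ he chooses $c_i=1$. For an existential pair opened
after all pairs of smaller index, he follows a winning strategy for the
formula. If an existential pair $j$ is opened while a pair of smaller
index is unopened, he abandons this plan and chooses $c_j=1$. When the
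last pair of index below $j$ is opened, he chooses its value so as to
make $j$ faulty. His other choices are then arbitrary.

In all cases the planned assignment has $W=1$. If the last variable is
some $t_l$, then $H=[t_1=t_2=t_3]$ and the other two variables $t$ are
$0$, so $T$ depends on $t_l$. If the last variable belongs to a pair,
then $H=1$ and its partner is $0$, so $T$ depends on it. Thus $T$ is
evasive.

{\it Suppose that the formula is false.} Questioner treats the pairs in
order, and chooses a target value for $a_i$. For universal $i$ the
target follows a strategy that falsifies the formula. For existential
$i$ it is $c_1\oplus\dots\oplus c_{i-1}$. He selects $a_i$ first if the
target is $0$, and $b_i$ first otherwise.

If this first answer is $1$, then $c_i=1$ regardless of the partner
variable. Questioner then selects $t_1$ and $t_3$. If $t_1=t_3$, the
function no longer depends on the partner. If $t_1\ne t_3$, it no longer
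depends on $t_2$. He wins by leaving that variable for last.

If the first answer is $0$, he selects the partner. Then either $c_i=0$
or $a_i$ has its target value. If all pairs are completed in this way,
no index is faulty, and $W=0$. Now $H=[t_1\ge t_2\ge t_3]$, and
Questioner selects $t_2$. If $t_2=0$ then $H=\neg t_3$, and if $t_2=1$
then $H=t_1$. In both cases one remaining variable is irrelevant. Thus
$T$ is not evasive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
By Theorem \ref{thm:char}, the property to be decided is hereditary
solvability. Lemma \ref{lem:evasive} and Proposition \ref{pro:circuit}
show that it is PSPACE-hard for nondegenerate Q-matrices.

For the upper bound, consider the $2^n$ complementary bases $E$, whose
$i$th column is the $i$th column of either the identity or $-M$. Each
set $V_\sigma$ or $\pi(\tau+L_\sigma)$ is described by sign conditions
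on $E^{-1}q$ for one such $E$. Membership in it can thus be tested in
polynomial time.

In (R) it suffices to use one $q$ for each realizable sign pattern of
all the vectors $E^{-1}q$. By scaling, such a pattern amounts to a
feasible linear system with constraints of the forms $=0$, $\ge1$ and
$\le-1$. A minimal face of its solution set is determined by at most $n$
of these constraints. By Cramer's rule, that face contains a rational
point whose size is polynomial in the size of $M$.

Consequently (R) is evaluated by an alternating algorithm with at most
$n$ rounds and moves of polynomial size. Alternating polynomial time
equals PSPACE \cite{CKS81}.
\end{proof}

\begin{remark}
Consider any criterion for $(\mathcal{CP}_p)$ that uses a bounded number
of alternating quantifiers over index sets and rational vectors of
polynomial size, followed by a polynomial-time test. Such a criterion
lies in the polynomial hierarchy. The P-matrix and Q-matrix conditions
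are examples. By Theorem \ref{thm:pspace}, no criterion of this kind can
be exact on all nondegenerate Jacobians unless the polynomial hierarchy
equals PSPACE.
\end{remark}

\end{document}
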